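\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}

\title{Finite Models for LFD under Join Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koudijs showed that the logic of functional dependence (LFD) of Baltag \& van Benthem has the finite model property (FMP). The property is lost over full teams with three or more variables, where all variables are independent. We determine what happens in between, for teams satisfying an arbitrary set $\Sigma$ of join dependencies. These include all conditional independence statements that mention every variable. The answer depends only on the graph that joins two variables when $\Sigma$ makes them independent given all the others. LFD has the FMP over $\Sigma$ iff this graph has maximum degree at most one, and its finite satisfiability problem over $\Sigma$ is decidable iff the graph is a forest. Our main construction yields a local-to-global theorem for forests: a formula has a finite model as soon as it has a model in which each variable of degree at least two takes finitely many values whenever the other variables are fixed.
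\end{abstract}

\section{Introduction}

The logic LFD \cite{BvB} speaks about a \emph{team}, a set of admissible assignments, which one may picture as the rows of a database table. It is decidable because a team may have gaps: the values of different variables need not combine freely. Koudijs \cite{Kou} showed, using Herwig's theorem, that every satisfiable formula has a finite model. Baltag \& van Benthem proved that adding independence atoms makes the logic undecidable \cite{BvB}. Further undecidable extensions appear in \cite{GP}, and the relation to the guarded fragment is studied in \cite{vBtCK}.

Actual tables are finite, and they usually come with some independence built in, for instance because they are joins of smaller tables. So we ask how much independence is compatible with reasoning about finite teams. We answer this completely for join dependencies. There turn out to be two boundaries, and between them lie logics that have infinity axioms but whose finite models can still be decided.

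Several small cases have counterparts in modal logic. The product $S5\times S5$ has the FMP \cite{Seg}, while $S5^3$ is undecidable \cite{Mad}. Products of $S5$ with logics having a global modality can force infinite product frames \cite{GKWZ}, and finite domains are nevertheless manageable in monodic temporal logics \cite{HWZ}. We have to treat arbitrary overlapping patterns of such products. We also have to build finite \emph{teams}, in which no accidental coincidence of values violates a dependence atom or a join dependency.

We begin with the language. Throughout, $V$ is a finite nonempty set of variables.

\begin{definition}{(\textbf{Syntax and Semantics})}
Formulas are given by
\[\varphi::=P\mathbf{x}\mid D_Xy\mid\neg\varphi\mid\varphi\wedge\varphi\mid\E_X\varphi\]
with $X\subseteq V$, $y\in V$ and $\mathbf x$ a tuple from $V$. We put $\D_X:=\neg\E_X\neg$. The free variables of $D_Xy$ and of $\E_X\varphi$ are those in $X$. A \emph{dependence model} is a relational structure $M$ with a nonempty team $A\subseteq M^V$. Write $s=_Xt$ if $s$ and $t$ agree on $X$. For $s\in A$:
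\begin{align*}
s\models P\mathbf x &\quad\text{iff}\quad s(\mathbf x)\in P^M,\\
s\models D_Xy &\quad\text{iff}\quad t(y)=s(y)\text{ for all }t\in A\text{ with }t=_Xs,\\
s\models \E_X\varphi &\quad\text{iff}\quad t\models\varphi\text{ for some }t\in A\text{ with }t=_Xs.
\end{align*}
The \emph{$y$-fibre} of $s$ is the set of all $t\in A$ that agree with $s$ outside $y$.
\end{definition}

\begin{definition}{(\textbf{Join Dependencies})}
A \emph{join dependency} is a family $H$ of subsets of $V$ with union $V$. A team $A$ satisfies $H$ if it contains every assignment $t$ such that, for each $e\in H$, some $r_e\in A$ has $r_e=_et$. Given a set $\Sigma$ of join dependencies, a \emph{$\Sigma$-model} is a dependence model whose team satisfies them all.
\end{definition}

If $X,Y,Z$ partition $V$, then $\{X\cup Y,X\cup Z\}$ says that $Y$ and $Z$ are independent given $X$. This is a multivalued dependency. Functional dependencies need no separate treatment, since $\D_\emptyset D_Xy$ expresses them.

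\begin{definition}{(\textbf{Independence Graph})}
Two variables are \emph{$H$-linked} if they lie in a common member of $H$. The graph $\Gamma=\Gamma(\Sigma)$ has vertex set $V$, and joins $x$ and $y$ if for some $H\in\Sigma$ they are not $H$-linked.
\end{definition}

\begin{theorem}{\textbf{Classification}}\label{main}\\
Let $\Sigma$ be any set of join dependencies over $V$.
\begin{itemize}
\item[(1)] Suppose $\Gamma$ is a forest. A formula has a finite $\Sigma$-model iff it has a $\Sigma$-model in which all $y$-fibres are finite for every $y$ of degree at least two in $\Gamma$.
\item[(2)] LFD has the FMP over $\Sigma$-models iff $\Gamma$ has maximum degree at most one.
\item[(3)] Satisfiability in finite $\Sigma$-models is decidable iff $\Gamma$ is a forest. For forests, one algorithm works with $V$ and $\Sigma$ as part of the input.
\end{itemize}
The negative halves of (2) and (3) hold already without dependence atoms.
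\end{theorem}

The case $\Sigma=\emptyset$ of (2) is the theorem of \cite{Kou}, which our proof does not use. For other examples, let the team be a join of binary tables arranged in a chain or a ring.
\begin{center}
\begin{tabular}{l|lll}
 & 3 variables & 4 variables & 5 variables\\\hline
chain & FMP & no FMP, decidable & undecidable\\
ring & FMP & FMP & undecidable
\end{tabular}
\end{center}
Here decidability refers to finite satisfiability. For the ring of five, $\Gamma$ is a pentagon, so undecidability does not require three mutually independent variables.

Section 2 turns finite modal frames into finite teams, with Otto's acyclic coverings \cite{Otto} in the role that Herwig's theorem has in \cite{Kou}. Section 3 builds finite frames by solving gluing equations, a strategy familiar from Leighton's covering theorem \cite{Lei}. Section 4 decides when the required pieces exist, adapting the population games of Bertrand et al.\ \cite{BDGG}, and proves undecidability for graphs with a cycle.

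\subsection{Frames}

Fix $\Sigma$. We first break the dependence quantifiers into elementary steps.

\begin{definition}{(\textbf{Blocks})}
A nonempty $B\subseteq V$ is a \emph{block} if, for every $H\in\Sigma$, the relation of being $H$-linked is connected on $B$. Two blocks \emph{commute} if, for some $H\in\Sigma$, no member of $H$ meets both. Commuting blocks are disjoint. We write $\Gamma^*$ for the graph of commuting blocks. Its restriction to singletons is $\Gamma$.
\end{definition}

\begin{lemma}\label{forest}
If $\Gamma$ is a forest then so is $\Gamma^*$, and every vertex of degree at least two in $\Gamma^*$ is a singleton $\{y\}$ with $y$ of degree at least two in $\Gamma$.
\end{lemma}
\begin{proof}
If $B$ and $B'$ commute, every variable of $B$ is adjacent in $\Gamma$ to every variable of $B'$. As $\Gamma$ has no 4-cycle, a block with two or more variables is therefore either isolated in $\Gamma^*$ or a leaf attached to some $\{y\}$. In the second case $y$ has degree at least two in $\Gamma$.
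\end{proof}

\begin{lemma}\label{split}
Let $A$ satisfy $\Sigma$, and let $s,t\in A$ differ exactly on $\Delta$.
\begin{itemize}
\item[(a)] If $\Delta=Y\cup Z$ and, for some $H\in\Sigma$, no member of $H$ meets both $Y$ and $Z$, then $A$ contains the assignment equal to $t$ on $Y$ and to $s$ elsewhere.
\item[(b)] $\Delta$ has a partition into blocks $B_1,\dots,B_m$ such that changing $s$ into $t$ one block at a time stays inside $A$. Any given $y\in\Delta$ can be put in $B_1$.
\end{itemize}
\end{lemma}
\begin{proof}
The assignment in (a) agrees with $s$ or with $t$ on each member of $H$. For (b), if $\Delta$ is nonempty and not a block, split it as in (a) into nonempty parts with $y\in Y$, and use induction on $|\Delta|$.
\end{proof}

For a block $B$ put $f_B:=\bigwedge_{y\in B}\neg D_{V\setminus B}\,y$ and $\Diamond_B\psi:=f_B\wedge\E_{V\setminus B}\psi$. If two assignments of the team differ exactly on $B$, both satisfy $f_B$. So by Lemma \ref{split}(b) the following hold in all $\Sigma$-models:
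\begin{align}
\E_X\psi&\leftrightarrow\bigvee\Diamond_{B_1}\cdots\Diamond_{B_m}\psi,\tag{E}\\
D_Xy&\leftrightarrow\bigwedge\{\neg f_B\mid y\in B,\ B\cap X=\emptyset\}.\tag{D}
\end{align}
The disjunction in (E) ranges over all sequences of pairwise disjoint blocks disjoint from $X$, including the empty sequence.

\begin{definition}{(\textbf{Frames and Specifications})}
Let $F$ be a finite graph, whose vertices we call \emph{directions}. An \emph{$F$-frame} is a nonempty set $\Omega$ of points with, for each direction $i$, a partition of $\Omega$ into \emph{$i$-lines}. For an edge $ij$, an \emph{$ij$-plane} is a class of the equivalence relation generated by the $i$-lines and $j$-lines. We require every plane to be a \emph{grid}: each of its $i$-lines meets each of its $j$-lines in exactly one point. A \emph{move} in direction $i$ goes from a point to another point of its $i$-line.

A \emph{specification} consists of a finite set $C$ of colours, a set $C_0\subseteq C$ and, for each $i$, a family $\mathcal L_i$ of subsets of $C$. The \emph{support} of a coloured line is the set of its colours. A \emph{solution} is a coloured frame that uses a colour from $C_0$ and in which every $i$-line has its support in $\mathcal L_i$.
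\end{definition}

We associate a specification over $\Gamma^*$ with each formula $\varphi$. Let $\Phi$ consist of the subformulas of $\varphi$, all atoms $D_Xy$, all $f_B$, and the disjuncts of (E) for the subformulas $\E_X\psi$ of $\varphi$. Here $f_B$ and $\Diamond_B$ count as primitive symbols. A colour is a truth assignment on $\Phi$ that respects the Boolean connectives, (E) and (D). The set $C_0$ consists of the colours making $\varphi$ true. A nonempty set $L$ of colours belongs to $\mathcal L_B$ if:
\begin{itemize}
\item[(L1)] its members agree on $f_B$, on $f_{B'}$ for all $B'$ commuting with $B$, and on all formulas $P\mathbf x$, $D_Xy$, $\E_X\psi$ in $\Phi$ with no free variable in $B$;
\item[(L2)] a formula $\Diamond_B\chi\in\Phi$ is true in $c\in L$ iff $f_B$ is true in $c$ and $\chi$ is true in some member of $L$.
\end{itemize}

\begin{lemma}\label{tosol}
Every $\Sigma$-model of $\varphi$ yields a solution of its specification whose $\{y\}$-lines are the $y$-fibres.
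\end{lemma}
\begin{proof}
Colour each $s\in A$ by the formulas true at $s$. Let its $B$-line be its $=_{V\setminus B}$-class if $s\models f_B$, and $\{s\}$ otherwise. Suppose $B$ and $B'$ commute. By Lemma \ref{split}(a), the assignments agreeing with $s$ outside $B\cup B'$ form the product of their restrictions to $B$ and to $B'$. Hence $f_B$ and $f_{B'}$ are constant on this product, and planes are grids. Conditions (L1) and (L2) now follow from the semantics.
\end{proof}

\section{Representation}

We now go back from frames to teams. A path of moves in a $\Gamma^*$-frame \emph{avoids} $X$ if all its directions are disjoint from $X$.

\begin{definition}{(\textbf{Team of a Frame})}
For a point $p$ and $v\in V$, let $s_p(v)$ be the set of points reachable from $p$ by paths avoiding $v$, tagged with $v$. The \emph{team} of $\Omega$ is $\{s_p\mid p\in\Omega\}$. The frame is \emph{faithful} if:
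\begin{itemize}
\item[(F1)] whenever $s_p=_Xs_q$, some path from $p$ to $q$ avoids $X$;
\item[(F2)] a move in direction $B$ changes the value of every variable in $B$.
\end{itemize}
\end{definition}

Our substitute for the tree models of LFD comes from group theory. Given a group $G_B$ for each block, their \emph{graph product} $G$ is their free product modulo the relations that $G_B$ and $G_{B'}$ commute whenever $B$ and $B'$ do. A \emph{syllable} of direction $B$ is a nontrivial element of $G_B$. We use the normal form theorem \cite{Green}:
\begin{quote}
Every word of syllables can be turned into a shortest, or \emph{reduced}, word for the same element by swapping adjacent syllables of commuting directions and by multiplying adjacent syllables of the same direction, deleting trivial products. Two reduced words for one element differ by swaps.
\end{quote}
We may thus speak of the syllables of an element. The \emph{history} of a syllable consists of itself and all syllables that precede it in every reduced word. Right multiplication by a syllable of direction $B'$ adds, changes or deletes one syllable of direction $B'$ that can be placed last. So it leaves the syllables of other directions, and their histories, intact. Symmetrically, left multiplication preserves the number of syllables of each other direction.

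A nonempty $\Omega\subseteq G$ is \emph{convex} if, whenever it contains $g$ and $ga_1\cdots a_m$ with $a_1\cdots a_m$ reduced, it contains every $ga_1\cdots a_k$. It is then a $\Gamma^*$-frame with lines $gG_B\cap\Omega$.

\begin{lemma}\label{convex}
For arbitrary $\Sigma$, every convex set is a faithful frame whose team satisfies $\Sigma$.
\end{lemma}
\begin{proof}
Some path from $p$ to $q$ avoids $X$ iff no syllable of $p^{-1}q$ has a direction meeting $X$. This gives (F1) and (F2).

Let $H\in\Sigma$, and let $t$ agree on each $e\in H$ with the assignment of a point $r_e$. Suppose $e$ and $e'$ both meet a block $B$. By the definition of blocks, they are connected by a chain in $H$ whose consecutive members share a variable of $B$. Therefore
\begin{equation}\label{noB}
r_e^{-1}r_{e'}\text{ has no syllable of direction }B.
\end{equation}
So for $p\in\Omega$, the number $n_B(p)$ of syllables of direction $B$ in $p^{-1}r_e$ is the same for all $e$ meeting $B$. Choose $p$ minimising $\sum_Bn_B(p)$. If the sum is zero, then $s_p=_et$ for every $e$, and $t=s_p$ as required.

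Otherwise, choose $e\in H$ and a syllable $b$ of $p^{-1}r_e$ whose direction $B$ meets $e$, with the history of $b$ as short as possible. Suppose $b$ cannot be placed first. Then its history contains an earlier syllable $b'$ whose direction $B'$ does not commute with $B$. Some $e'\in H$ meets both $B$ and $B'$. By (\ref{noB}), the history of $b$ is also present in $p^{-1}r_{e'}$, so $(e',b')$ is a better choice, which is impossible. Hence $b$ can be placed first, and $pb\in\Omega$ by convexity. Passing from $p$ to $pb$ lowers $n_B$ and preserves all the other numbers, contradicting the choice of $p$.
\end{proof}

To obtain finite teams we need coverings of graphs, that is, graph homomorphisms that are bijective on the edges at each vertex. Let $\I'\to\I$ be a covering, $\alpha$ a set of edges of $\I$ and $c$ a vertex of $\I'$. Write $\alpha[c]$ for the set of vertices reachable from $c$ along edges lying over $\alpha$. A \emph{coset cycle} of length $m\geq2$ is a sequence $(c_i,\alpha_i)_{i\in\Z_m}$ such that, for all $i$,
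\[c_{i+1}\in\alpha_i[c_i]\qquad\text{and}\qquad(\alpha_{i-1}\cap\alpha_i)[c_i]\cap(\alpha_i\cap\alpha_{i+1})[c_{i+1}]=\emptyset.\]

\begin{theorem}{\textbf{Otto}} \cite[Sections 8--9]{Otto}\label{otto}\\
For every $N\geq 2$, every finite connected graph has a finite connected covering without coset cycles of length at most $N$.
\end{theorem}

The covering is a component of the Cayley graph of an $N$-acyclic groupoid; see also \cite{ABO}. Absence of cycles of length two says that
\begin{equation}\label{two}
\alpha[c]\cap\beta[c]=(\alpha\cap\beta)[c].
\end{equation}

\begin{theorem}{\textbf{Finite Representation}}\label{rep}\\
Let $\Gamma$ be a forest and $\Omega$ a finite connected $\Gamma^*$-frame. There is a finite faithful frame $\Omega'$ whose team satisfies $\Sigma$, with a surjection $\Omega'\to\Omega$ that maps each line bijectively onto a line of the same direction.
\end{theorem}
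\begin{proof}
Add a direction $\emptyset$ whose lines are singletons, and join it to one vertex in each component of $\Gamma^*$. By Lemma \ref{forest} the directions now form a tree. A \emph{cell} is a line or a plane, tagged with its directions. The \emph{incidence graph} $\I$ has the cells as vertices, and joins each $ij$-plane to its $i$-lines and $j$-lines. It is connected, and the cells through a point $p$ form a subtree $T_p$.

Every connected covering $\I'\to\I$ is itself the incidence graph of a frame. Its points are the lifts of the trees $T_p$, and two points share an $i$-line if they share their vertex of direction $i$. Indeed, a vertex over a cell $c$ lies on exactly one lift of $T_p$ for each $p\in c$, so all lines and planes map bijectively to lines and planes of $\Omega$. We apply this construction twice.

\medskip\noindent\textbf{(Coordinates)} We first arrange that for each block $B$ there is a function $\kappa_B:\Omega\to\Z_n$ which is injective on $B$-lines and constant on all other lines. Let $n\geq 2$ bound the size of cells. For a cell $c$, let $c/B$ be its set of components under moves inside $c$ in its directions other than $B$. Number each $c/B$ injectively by elements of $\Z_n$. For an edge $\ell\subseteq\pi$ of $\I$, the map $\ell/B\to\pi/B$ is injective, so it extends to a permutation $\rho_B$ of the numbers.

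Form the covering with vertices $(c,(\sigma_B)_B)$, where the $\sigma_B$ are permutations of $\Z_n$, joining $(\pi,(\sigma_B)_B)$ to $(\ell,(\sigma_B\rho_B)_B)$. Along a lift of $T_p$, applying $\sigma_B$ to the number of the component of $p$ gives a constant, which we take as $\kappa_B$. Replace $\Omega$ by the frame of one component of this covering.

Coordinates pull back to further coverings. The value of $v$ determines $\kappa_B$ for all $B\ni v$. This gives (F2), and also the following fact.
\begin{itemize}
\item[($\dagger$)] Suppose a value of $v$ occurs in a cell $c$. If no direction of $c$ contains $v$, it occurs at all points of $c$. If the direction $B$ of $c$ contains $v$, it occurs exactly at the points with the corresponding $\kappa_B$. In both cases these points are connected inside $c$ by moves avoiding $v$.
\end{itemize}

Now let $\I'$ be given by Theorem \ref{otto} with $N=\max(2,|V|)$, and let $\Omega'$ be its frame. For a value $a$, let $K(a)$ be the connected subgraph induced by the cells in which $a$ occurs. If a value $a'$ of $\Omega'$ lies over the value $a$ of $\Omega$, then $K(a')$ is a full component of the preimage of $K(a)$. To see this, note that a plane containing a line of $K(a')$ is in $K(a')$. Conversely, in a plane of $K(a')$, every line lying over a line of $K(a)$ is in $K(a')$, by ($\dagger$). So each $K(a')$ has the form $\alpha[c]$. By (\ref{two}), every nonempty intersection of such subgraphs is connected.

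\medskip\noindent\textbf{(F1)} Let $s_p=_Xs_q$ in $\Omega'$, and put $K=\bigcap_{v\in X}K(s_p(v))$, which is all of $\I'$ if $X=\emptyset$. For $c\in K$, let $c_X$ be the set of points of $c$ agreeing with $p$ on $X$. By ($\dagger$), it is obtained by fixing the coordinates of $c$ in the directions that meet $X$. As planes are grids, $c_X$ is nonempty and connected by moves avoiding $X$. For adjacent cells of $K$ these sets are nested. So a walk in $K$ from the $\emptyset$-line $\{p\}$ to the $\emptyset$-line $\{q\}$ yields a path avoiding $X$.

\medskip\noindent\textbf{(Unravelling)} Let $G$ be the graph product of copies of $\Z_n$. Label a move from $p$ to $q$ in direction $B$ with the syllable $\kappa_B(q)-\kappa_B(p)\in G_B$. A path in $\Omega'$ is determined by its starting point and its word of labels. The operations of the normal form theorem can be performed on paths without changing their endpoints, because planes are grids. Hence the products of the labels of paths from a fixed point form a convex set $\widetilde\Omega\subseteq G$. Taking endpoints gives a well-defined surjection $\omega:\widetilde\Omega\to\Omega'$, which maps cells bijectively onto cells.

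\medskip\noindent\textbf{(Join dependencies)} Let $H\in\Sigma$, and let $t$ agree on each $e\in H$ with the assignment of a point $r_e\in\Omega'$. Write $K_v=K(t(v))$, and $X_c=\{v\mid c\in K_v\}$ for each cell $c$. Following Otto \cite{OttoAm}, we check that the hypergraph of the sets $X_c$ is chordal and conformal. Let $\beta_v$ be a set of edges such that $K_v=\beta_v[c]$ for $c\in K_v$.

If $(v_i)_{i\in\Z_m}$ were a chordless cycle with $m\geq4$, then cells $c_i\in K_{v_{i-1}}\cap K_{v_i}$ and the sets $\alpha_i=\beta_{v_i}$ would form a coset cycle. Next suppose that $\{v_i\mid i\in\Z_m\}$, with $m\geq3$, is a minimal clique contained in no $X_c$. Choose $c_i\in\bigcap_{j\neq i}K_{v_j}$ and put $\alpha_i=\bigcap_{j\neq i,i+1}\beta_{v_j}$. By (\ref{two}) we have $c_{i+1}\in\alpha_i[c_i]$ and $(\alpha_{i-1}\cap\alpha_i)[c_i]=\bigcap_{j\neq i}K_{v_j}$. The latter sets are pairwise disjoint, so this too is a coset cycle.

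A finite chordal and conformal hypergraph has a join tree \cite{BFMY}. Thus the cells can be arranged in a tree in which, for each $v$, the cells with $v\in X_c$ are connected. We choose a lift $\tilde c$ in $\widetilde\Omega$ for each cell $c$, working outwards from a root. Given $\tilde c$ and a child $d$ of $c$, take a walk from $c$ to $d$ inside $\bigcap_{v\in X_c\cap X_d}K_v$. Lift it starting from $\tilde c$, and let $\tilde d$ be its last cell.

For $v\in X_c$, the points of $\tilde c$ lying over points with value $t(v)$ have a single $v$-value in $\widetilde\Omega$, by ($\dagger$). This value is constant along lifted walks in $K_v$. By the join tree property it is independent of $c$; call it $\tilde t(v)$. The chosen lift of the $\emptyset$-line $\{r_e\}$ is a point agreeing with $\tilde t$ on $e$. By Lemma \ref{convex}, $\tilde t=s_g$ for some $g\in\widetilde\Omega$. Hence $t=s_{\omega(g)}$.
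\end{proof}

\begin{corollary}\label{tomodel}
Let $\Gamma$ be a forest. Then $\varphi$ has a finite $\Sigma$-model iff its specification has a finite solution.
\end{corollary}
\begin{proof}
One direction is Lemma \ref{tosol}. Conversely, take a finite solution. Form its product with the cube that has one coordinate in $\{0,1\}$ for each block, so that every line has at least two points. Then break each $B$-line on which $f_B$ is false into singletons. By (L1), $f_B$ is constant on planes having direction $B$, so the result is still a solution. Now a move in direction $B$ is possible exactly where $f_B$ is true.

Take a connected component with a colour from $C_0$, apply Theorem \ref{rep}, and pull back the colours. On the team of $\Omega'$, let $P$ hold of $s_p(\mathbf x)$ iff $P\mathbf x\in\Phi$ is true in the colour of $p$. This is well defined by (F1) and (L1), since values are tagged with their variables. We show by induction that each subformula of $\varphi$ holds at $s_p$ iff it is true in the colour of $p$. Two cases need an argument.
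\begin{itemize}
\item[($D_Xy$)] If the atom is true in the colour of $p$, then by (L1) it remains true along every path avoiding $X$. By (D), such a path also avoids $y$. So $s_p\models D_Xy$ by (F1). If it is false, (D) provides a move whose direction contains $y$ and is disjoint from $X$. This move changes $y$, by (F2).
\item[($\E_X\psi$)] If the formula is true in the colour of $p$, then (E) and (L2) give a path avoiding $X$ to a point where $\psi$ holds. Conversely, let $\psi$ hold at $s_q=_Xs_p$. By (E), $\E_X\psi$ is true in the colour of $q$, and hence in that of $p$ by (F1) and (L1).\qedhere
\end{itemize}
\end{proof}

\section{Finite Model Property}

In this section we fix a specification over a forest $F$. The \emph{pattern} of a finite line is the multiset of its colours. A pattern \emph{extends} another if it has the same support and at least the same multiplicities.

\begin{definition}{(\textbf{Certificates})}
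A \emph{certificate} assigns to each direction $i$ a finite set $\Lambda_i$ of patterns with supports in $\mathcal L_i$, such that:
\begin{itemize}
\item[(C1)] all the $\Lambda_i$ use the same set $C'$ of colours, and $C'$ meets $C_0$;
\item[(C2)] for each $\lambda\in\Lambda_i$ and each neighbour $j$ of $i$, there is a finite coloured $ij$-grid with an $i$-line of pattern $\lambda$, in which every $i$-line has its pattern in $\Lambda_i$ and every $j$-line has the support of some member of $\Lambda_j$.
\end{itemize}
\end{definition}

A certificate supplies finite pieces, but a finite frame also needs them in matching numbers, since each $i$-line lies in exactly one $ij$-plane for each neighbour $j$. We can make an $i$-line more frequent by repeating it inside its plane. This lengthens the $j$-lines, and so passes the imbalance on to direction $j$. In a forest the process can be made to stop at the leaves.

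\begin{theorem}{\textbf{Balancing}}\label{balance}\\
For a specification over a forest, the following are equivalent:
\begin{itemize}
\item[(a)] there is a finite solution;
\item[(b)] there is a solution whose $i$-lines are finite whenever $i$ has degree at least two;
\item[(c)] there is a certificate.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b).

\medskip\noindent\textbf{(b)$\to$(c)} We define $\Lambda_i$ so that its supports are exactly those of the $i$-lines of the given solution. Then (C1) holds. If $i$ is isolated, take one pattern for each support.

If $i$ has degree at least two, choose $n$ such that every support occurs on an $i$-line with at most $n$ points. Let $\Lambda_i$ consist of the patterns of all such lines. A plane through one of them has at most $n$ $j$-lines. Deleting repetitions of identically coloured $i$-lines makes it finite and preserves the supports of its $j$-lines.

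Suppose $i$ has a single neighbour $j$. For an $ij$-plane, let $\mathcal R$ and $\mathcal K$ be the sets of supports of its $i$-lines and $j$-lines. For $R\in\mathcal R$ and $K\in\mathcal K$ the set $R\cap K$ is nonempty, so there is a surjection $\theta_{RK}:\Z_{|C|}\to R\cap K$. Form the grid with $i$-lines $(R,a)$ and $j$-lines $(K,b)$, where $a,b\in\Z_{|C|}$, giving their common point the colour $\theta_{RK}(a+b)$. These lines have supports $R$ and $K$. Only finitely many grids arise in this way. Let $\Lambda_i$ consist of the patterns of their $i$-lines.

\medskip\noindent\textbf{(c)$\to$(a)} Add a root direction, joined to one vertex in each component of $F$, whose patterns are the single points with a colour in $C'$. Grids consisting of a single line in the old direction witness (C2) for the new edges. So we may assume that $F$ is a rooted tree with at least one edge; the new direction is forgotten at the end.

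Fix grids witnessing (C2). By repeating all the $i$-lines of such a grid often enough, we may assume that each of its $j$-lines extends a member of $\Lambda_j$. Let $n_0$ bound the lengths of all lines in these grids. For $n\geq n_0$, let $\Lambda_i(n)$ be the set of all extensions of members of $\Lambda_i$ having at most $n$ points. Repeating suitable $j$-lines in the fixed grids gives:
\begin{itemize}
\item[($*$)] for each $\lambda\in\Lambda_i(n)$ and each neighbour $j$, there is a finite grid with an $i$-line of pattern $\lambda$, with all $i$-lines in $\Lambda_i(n)$ and all $j$-lines in $\Lambda_j(n_0)$.
\end{itemize}
It is essential that the bound on the $j$-lines does not depend on $n$.

Let $F_i$ be the subtree consisting of $i$ and its descendants. We prove the following claim by induction from the leaves.
\begin{quote}
For all $n\geq n_0$ and all positive integer weights $w$ on $\Lambda_i(n)$, there are $M\geq1$ and a finite coloured $F_i$-frame, with all supports allowed, whose $i$-lines consist of exactly $Mw(\lambda)$ lines of each pattern $\lambda\in\Lambda_i(n)$.
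\end{quote}
At a leaf, take a disjoint union of lines. Now let $j$ be a child of $i$.

For each $\lambda\in\Lambda_i(n)$, take a grid as in ($*$), and let the vector $p_\lambda\in\mathbb Q^{\Lambda_i(n)}$ count its $i$-lines by pattern. Repeat a line of pattern $\lambda$ another $k$ times. The resulting grid $P_\lambda$ has count $p_\lambda+ke_\lambda$, where $e_\lambda$ is the unit vector. Its $j$-lines lie in $\Lambda_j(n_0+k)$. The vectors $e_\lambda+p_\lambda/k$ converge to the standard basis. So we can fix $k$ such that the counts of the $P_\lambda$ form a basis in which $w$ has strictly positive coordinates.

For each $\mu\in\Lambda_j(n_0+k)$, take a grid $Q_\mu$ as in ($*$), with $i$ and $j$ exchanged. Its $i$-lines lie in $\Lambda_i(n_0)\subseteq\Lambda_i(n)$. Let $q$ count the $i$-lines of all the $Q_\mu$ together. For a small rational $\eta>0$, the vector $w-\eta q$ still has positive rational coordinates in our basis.

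Clearing denominators gives a disjoint union of copies of the $P_\lambda$ and $Q_\mu$ whose count of $i$-lines is a multiple of $w$. Its count $w'$ of $j$-lines is a positive weight on $\Lambda_j(n_0+k)$, because every $Q_\mu$ is used. By induction there is an $F_j$-frame whose count of $j$-lines is $M'w'$ for some $M'$. Take $M'$ copies of our union of grids, and identify their points with the points of this frame by a bijection preserving colours and $j$-lines. The result is a frame for $F_j$ together with the edge $ij$, and its count of $i$-lines is a multiple of $w$.

Do this for every child $j$. Take disjoint copies so that the multiples agree, and identify the frames by bijections preserving colours and $i$-lines. Each edge of $F_i$ belongs to just one of these frames, so all planes remain grids. This proves the claim. At the root it yields a finite frame using every colour of $C'$, which is a solution.
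\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
By Lemmas \ref{forest} and \ref{tosol}, a $\Sigma$-model with the stated finite fibres gives a solution as in Theorem \ref{balance}(b). So there is a finite solution, and Corollary \ref{tomodel} gives a finite $\Sigma$-model. The converse is trivial.
\end{proof}

For the lower bounds, write $[x]$ for $\D_{V\setminus\{x\}}$ and $\langle x\rangle$ for its dual. We use one consequence of Lemma \ref{split}(a). If $x$ and $y$ are adjacent in $\Gamma$, then a change of $x$ alone and a change of $y$ alone, both available at $s$, can be combined. In particular, changing $x$ alone does not affect the set of values that $y$ takes on the current $y$-fibre.

\begin{proof}[Proof of Theorem \ref{main}(2)]
If $\Gamma$ has maximum degree at most one, the condition on fibres in (1) is empty, and the FMP follows. Otherwise some $y$ has two neighbours $x$ and $z$. Abbreviate $[y](\psi\to\chi)\wedge\langle y\rangle(\chi\wedge\neg\psi)$ by $\psi\subset\chi$, and consider
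\[\D_\emptyset\big(\langle z\rangle(Pxy\subset Pzy)\wedge\langle x\rangle(Pzy\subset Pxy)\big).\]
It holds when $x,y,z$ range independently over $\mathbb N$, the other variables are constant and $P$ is $>$. This team satisfies every join dependency. In any $\Sigma$-model of the formula, alternately changing $z$ and $x$ produces an infinite strictly increasing chain of subsets of one set of $y$-values. So the model is infinite.
\end{proof}

\section{Finite Satisfiability}

Patterns can be arbitrarily long, so a certificate cannot simply be guessed. We decide its existence through a game. Counting the leaks of a set of states, and spreading tokens evenly, are ideas of Bertrand et al.\ \cite{BDGG}.

\begin{proposition}\label{decide}
It is decidable whether a given specification over a given forest has a certificate.
\end{proposition}
\begin{proof}
Try all choices of families $\mathcal S_i\subseteq\mathcal L_i$ with a common union that meets $C_0$. These are to be the supports of the $\Lambda_i$. Once they are fixed, (C2) is a separate condition on each $\Lambda_i$, and it is preserved by unions. So it suffices to decide, for a non-isolated $i$ and $S\in\mathcal S_i$, whether some pattern with support $S$ lies in a finite set $\Lambda$ that has its supports in $\mathcal S_i$ and satisfies (C2).

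\medskip\noindent\textbf{(The token game)} Builder chooses finitely many coloured tokens, with support $S$. Then the following round is repeated.
\begin{enumerate}
\item Challenger names a neighbour $j$ of $i$. Builder assigns to each token a set $K\in\mathcal S_j$ containing its colour.
\item Challenger names a set $K$ that is in use and a colour $c\in K$. Builder recolours each token within its assigned set. Some token with set $K$ must receive $c$, and the new support must lie in $\mathcal S_i$.
\end{enumerate}
Builder wins if she can play forever.

If $\Lambda$ exists, she wins by treating the tokens as the $j$-lines of a grid from (C2) and moving between its $i$-lines. Conversely, if she wins with $n$ tokens, let $\Lambda$ be the set of winning patterns of length $n$. Given $\lambda\in\Lambda$ and $j$, take her assignment of sets. Form a grid whose $j$-lines are the tokens and whose $i$-lines are all colourings that respect the assignment and have their pattern in $\Lambda$. Tokens with the same set $K$ are interchangeable, so each of them sees every colour of $K$. This verifies (C2).

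\medskip\noindent\textbf{(The finite game)} At each stage a token has a state in the finite set $Q=C\sqcup\bigcup_j\mathcal S_j$. The $k$-th move of Builder determines the relation $R_k\subseteq Q\times Q$ of pairs (old state, new state) realised by some token. The legality of her move and Challenger's options depend only on these relations. In the \emph{finite game}, Builder plays just a legal relation whose domain is the current set of occupied states.

A \emph{trace} in a play is a finite or infinite sequence of sets $A_0,A_1,\dots$ of occupied states with $A_k=R_k^{-1}[A_{k+1}]$. It \emph{leaks} at $k$ if $R_k$ leads from a state in $A_k$ to a state outside $A_{k+1}$. Builder wins if the play is infinite and no trace leaks infinitely often. A B\"uchi automaton can guess a trace, so this condition is $\omega$-regular. By the B\"uchi--Landweber theorem \cite{BL}, the winner is computable and has a strategy with finite memory. It remains to show that the two games have the same winner.

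In the token game, the number of tokens in $A_k$ never increases along a trace, and it drops at each leak. So a win with tokens gives a win in the finite game.

Conversely, fix a winning strategy for Builder with finite memory. There is a bound $b$ on the number of leaks of finite traces in its plays. Otherwise some trace would leak at two times with the same position, memory state and set $A_k$, and Challenger would win by repeating his moves between those times.

Put $d=2|Q|$ and start with $d^{\,b+1}$ tokens of each colour in $S$. Follow the strategy, dividing the tokens in each state as evenly as possible among its $R_k$-successors. We show by induction that every occupied state holds at least $d$ tokens. If this is so before time $m$, then every pair in the relations played so far has received at least a fraction $1/d$ of the tokens at its source. For a state $q$ occupied at time $m$, consider the trace with $A_m=\{q\}$. Its set $A_0$ is nonempty, and every state in $A_k$ has a successor in $A_{k+1}$. So its number of tokens shrinks by a factor of at most $d$ at a leak, and is unchanged otherwise. Thus $q$ holds at least $d$ tokens.
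\end{proof}

For graphs with a cycle we use two tiling problems. The first asks whether a set of Wang tiles tiles some torus $\Z_m\times\Z_m$. It is undecidable by \cite{GK}.

In the \emph{triangle problem} we are given a set of Wang tiles, a subset $L$ and tiles $\tau_0,\tau_1\in L$. We ask for rows $w_0,\dots,w_h$ with $h\geq1$, where $w_k$ has length $k+1$, that match horizontally and vertically when aligned on the right. Every row must begin with a tile from $L$, the row $w_0$ must be $\tau_0$, and $w_h$ must begin with $\tau_1$. This is undecidable by the usual simulation of a Turing machine, with the tape growing to the left and $\tau_1$ receiving a signal that the machine has halted. We will spread such a triangle over expanding rows, as in Robinson's work on hyperbolic tilings \cite{Rob}.

\begin{proposition}\label{undec}
If $\Gamma$ has a cycle, then satisfiability in finite $\Sigma$-models is undecidable, even without dependence atoms.
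\end{proposition}
\begin{proof}
Take a shortest cycle $(x_j)_{j\in\Z_n}$. It has no chords.

\medskip\noindent\textbf{Case $n=3$.} The assignments reachable from a given one by changing $x_0,x_1,x_2$ one at a time form a full product. On this product $[x_j]$ and $\langle x_j\rangle$ are ordinary quantifiers. For each $i\in\Z_3$, use binary predicates on $(x_{i+1},x_{i+2})$ to encode a relation $E_i$ and two tile-valued functions $p_i,q_i$. Use one more predicate $S$ on $(x_1,x_2)$. The formula says that, throughout the product:
\begin{itemize}
\item $E_i$ implies $p_{i+1}=q_{i+2}$ and $q_{i+1}=p_{i+2}$;
\item $S$ implies that $(p_2,q_1)$ match vertically and $(q_2,p_1)$ match horizontally;
\item $\langle x_2\rangle S$ and $\langle x_0\rangle\langle x_1\rangle(E_0\wedge E_1\wedge E_2)$ hold.
\end{itemize}
A tiling $\tau$ of a torus gives a model on $\Z_m^3$, with the other variables constant. Interpret $E_i$ as equality and $S$ as successor, and put $p_i=\tau(x_{i+1},x_{i+2})$ and $q_i=\tau(x_{i+2},x_{i+1})$.

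Conversely, a finite model contains a cyclic sequence $(d_a)_{a\in\Z_m}$ of triples satisfying all the $E_i$, with $S(d_a(x_1),d_{a+1}(x_2))$. Put
\[\bar p_i(a,b)=p_i(d_a(x_{i+1}),d_b(x_{i+2})),\qquad \bar q_i(a,b)=q_i(d_b(x_{i+1}),d_a(x_{i+2})).\]
The first clause gives $\bar p_i=\bar q_j$ for $i\neq j$, so all six functions coincide. By the second clause they tile the torus.

\medskip\noindent\textbf{Case $n\geq4$.} We define rows of \emph{nodes}. Each node has an ordered list of children, each reached in a direction from $\Z_n$. Row $0$ is a root, whose children have directions $1,2$. A node in row $k\geq1$ has a left and a right parent, possibly the same node, in directions $l$ and $r$. With $\varepsilon=(-1)^k$, its children have the directions
\[l+\varepsilon,\ l+2\varepsilon,\ \dots,\ r-\varepsilon.\]
The first node of the row omits the first of these children, and the last node omits the last. The last child of each node is identified with the first child of the next node in its row.

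The following facts are immediate by induction. Either $l=r$ or $l=r+\varepsilon$, so each node has at least two children. Consecutive nodes of row $k$ are children of one node, in directions $j$ and $j-\varepsilon$. Their shared child is reached from them in directions $j-\varepsilon$ and $j$ respectively, and so completes a square. The first nodes of the rows are reached alternately in directions $1$ and $-1$.

Let $W$ be the graph product with $G_{\{x_j\}}=\{1,a_j\}$ and all other groups trivial. Multiplying generators along a path from the root maps each node to a well-defined element of $W$. If $g$ has no reduced word ending in $a_j$, then $ga_j$ is longer than $g$, and its possible last letters are $a_j$ and those of $g$ that commute with $a_j$. Among the listed directions, only $l+\varepsilon$ and $r-\varepsilon$ are adjacent to $l$ or $r$. It follows by induction that a node in row $k\geq 1$ has an image of length $k$, whose possible last letters are exactly $a_l$ and $a_r$. Two nodes with the same image therefore have parents in a common direction with the same image. By induction again, the map is injective.

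A \emph{wire} is an extra tile that only passes its left colour to the right. We label the nodes of rows $0,\dots,h$ subject to these rules:
\begin{itemize}
\item[(i)] the first node of each row has a tile from $L$, namely $\tau_0$ in row $0$ and $\tau_1$ in row $h$;
\item[(ii)] the last child of a node with a proper tile has a proper tile matching it vertically;
\item[(iii)] all other nodes have wires;
\item[(iv)] consecutive nodes match horizontally.
\end{itemize}
Deleting or inserting wires shows that such a labelling exists iff the triangle problem has a solution.

The \emph{state} of a node records its label, $\varepsilon$, $l$, $r$, whether it is first or last in its row, and whether its row is the final one. The root has a state of its own. Call a list of states \emph{admissible} for a non-final state $\sigma$ if it has the geometric data prescribed for the children of $\sigma$, its members agree on finality, and it obeys (i)--(iv). Rule (iii) is not imposed on a first child shared with the preceding node. Since consecutive nodes are siblings, these lists check all the rules.

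Introduce mutually exclusive predicates on $(x_0,\dots,x_{n-1})$ for the states, a further predicate $Z$ on these variables, and a unary predicate $O$. Call $t$ a \emph{$j$-neighbour} of $s$ if they differ only at $x_j$ and exactly one of $s(x_j),t(x_j)$ satisfies $O$. Let $N_j\psi$ say that a $j$-neighbour exists and that all $j$-neighbours satisfy $\psi$. This is expressible using $[x_j]$. Our formula asserts the root state and the following global conditions:
\begin{itemize}
\item each non-final state $\sigma$ implies $\bigvee\bigwedge_uN_{j_u}\sigma_u$, where the $j_u$ are the directions of its children and $(\sigma_u)_u$ ranges over its admissible lists;
\item each non-final state of a first node, whose first child has direction $j$, implies
\[[x_0](Z\to N_jZ)\wedge\langle x_0\rangle(\neg Z\wedge N_jZ).\]
\end{itemize}

Suppose the formula has a finite $\Sigma$-model. We map nodes to assignments row by row, sending a child in direction $j$ to a $j$-neighbour. For each node of a non-final row, choose a true disjunct. Send an unshared child to any neighbour in its direction. Send a shared child to the fourth corner of its square, which exists because the two directions are adjacent in $\Gamma$. This corner is a neighbour of both parents, so their lists give it the same state.

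Both $x_1$ and $x_{-1}$ are adjacent to $x_0$. Hence the first nodes of all rows have the same set of $x_0$-values in their $x_0$-fibres. By the second condition, the subset on which $Z$ holds grows strictly from each row to the next. So we reach a final row, and obtain a labelling.

Conversely, suppose a labelling of rows $0,\dots,h$ is given. The team of $W$ satisfies $\Sigma$ by Lemma \ref{convex}, and its $x_j$-fibres correspond to the pairs $\{g,ga_j\}$. Let $O$ hold of $s_g(x_j)$ iff $a_j$ occurs an odd number of times in $g$. Give the images of the nodes their states, and give the other assignments no state. Keep only those assignments all of whose values occur in these images. The resulting team is finite and still satisfies $\Sigma$.

All first nodes have the same $x_0$-value. Replace it by $h$ copies, numbered $1,\dots,h$, copying all assignments and facts that involve it. This also preserves $\Sigma$. Let $Z$ hold exactly at the copies numbered at most $k$ of the first node of row $k$, for $k\leq h$. Both conditions now hold, so we have a finite $\Sigma$-model.
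\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(3)]
The graph $\Gamma^*$ and the specification are computable from $V$, $\Sigma$ and $\varphi$. For forests, combine Corollary \ref{tomodel}, Theorem \ref{balance} and Proposition \ref{decide}. For all other graphs, apply Proposition \ref{undec}.
\end{proof}

\section{Conclusion}

We have classified the finite model property and the decidability of finite satisfiability for LFD under every set of join dependencies. The FMP survives exactly when the independent pairs of variables are disjoint. Finite satisfiability stays decidable as long as these pairs form no cycle, and in that range the only obstacle to a finite model is an infinite fibre. We have not determined the exact complexity of the decidable cases. Our classification also does not cover independence statements that leave some variables unmentioned.

\end{document}
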